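# Score-based Conditional Independence Testing with a Type I Error Bound Free of the Test Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conditional independence (CI) tests compare the data with samples from a learned model of $X$ given $Z$. The error of that model accumulates over the $n$ test points. The Type I error theorem of Ren et al. for score-based models therefore keeps $n$ fixed while the training size $N$ grows. We remove this restriction by turning the goodness-of-fit stage into a randomized accept/reject pass over the generated points. If the log-density error of the generator has kernel norm $\varepsilon$, the resulting test has Type I error at most $\alpha+\tau\varepsilon$ for every statistic and every $n$. Here $\tau$ is a tuning parameter, and for bounded kernels only an $O(1/\tau)$ fraction of the generated points is changed. For smooth score networks, consistency alone then gives level $\alpha+o(1)$ uniformly in $n$, without identifiability, a log-Sobolev inequality or a small step size. Asymptotically linear statistics keep at least the local power of the oracle test. We also prove that the tradeoff between Type I error and the number of changed points is minimax optimal up to constants.

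## 1 Introduction

A conditional independence test decides from $n$ observations of $(X,Y,Z)$ whether $X\perp\!\!\!\perp Y\mid Z$. The conditional randomization test (CRT) [2] does so by redrawing $X$ from its law given $Z$. It is valid for any statistic, provided that this law is known.

Ren et al. [1] learn the law by sliced score matching and sample from it by Langevin dynamics. Their main theorem states that, under their Assumptions 1–10, the Type I error is at most $\alpha+o_p(1)$. The proof uses $N$ separate training points, adds up $n$ total variation errors, and lets $N\to\infty$ with $n$ fixed. A restriction of this kind is unavoidable for their test. Even in a Gaussian location model, its Type I error can tend to one as $n$ grows (Section 6).

We show that a small change to the sampler stops the errors from accumulating. Each generated point is accepted or refused according to its effect on a kernel discrepancy from the data. With $\Phi$ the standard normal distribution function, the resulting $p$-value satisfies
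$$
\mathbb P(\hat p\le\alpha\mid\mathcal H_0)\le\Phi\big(\Phi^{-1}(\alpha)+2\tau\varepsilon\big)\le\alpha+\tau\varepsilon\qquad\text{for all }n .
$$
We call the method **BSCIT**, for **B**alanced **S**core-based **CI** **T**esting.

**Contributions.**

- We prove a finite-sample Type I error bound that holds for every statistic and every black-box conditional sampler. It contains the bound of [1] as a special case, and it is free of $n$ whenever $\varepsilon<\infty$.
- For smooth score models, including the network used in [1], we obtain level $\alpha+o(1)$ as $N\to\infty$, uniformly in $n$. Training on a vanishing fraction of the data is enough. We show that the assumptions of [1] alone, without further smoothness, cannot give such a guarantee.
- We prove that one pass per copy attains oracle local power. The filter does not have to mix.
- Among all methods that change at most a fraction $\kappa$ of the generated points, we determine the minimax excess Type I error. It is of order $\min\{1,\varepsilon\sqrt n,\varepsilon/\kappa\}$.

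**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 describes the test, Section 5 states the theory, Section 6 works out an example, and Section 7 concludes. Full proofs are in the Appendix.

## 2 Related Work

### 2.1 Score-Based Models and Sampling

Sliced score matching is due to Song et al. [3], and its conditional form to [1]. We add the usual Metropolis adjustment to the Langevin sampler [4].

Our filter has several ancestors. An auxiliary variable that stores the imbalance appears in Creutz's microcanonical algorithm [5]. Randomized online balancing appears in discrepancy theory [6, 7] and in kernel thinning [8]. Ju et al. [9] observed that single-record Metropolis updates are accepted with high probability when one conditions on a privatized statistic.

### 2.2 Conditional Independence Testing

**Plug-in tests.** Berrett et al. [10] bound the excess Type I error of the CRT by the total variation distance between two $n$-fold products. They also show that this bound is essentially attained by some statistic. Guarantees for generative tests [1, 11, 12], including recent ones with external data [13, 14], control this distance. For example, [12] requires $nN^{-\gamma}\to0$, up to logarithms, for some $\gamma<1/2$.

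**Doubly robust and local tests.** The guarantees in [15–18] tolerate slower learning, but they restrict the statistic and also model $Y$ given $Z$. Those for local permutation tests [19, 20] require statistics that respect a binning of $Z$, and conditional laws that vary little within bins.

**Approximate co-sufficient sampling.** The closest work is that of Barber and Janson [21] and its extensions [22, 23]. These methods allow any statistic. They condition on a perturbed estimator, or on posterior draws, in a model with a tractable likelihood. The bound of [21] contains a product of noise level and estimation error, which is the precursor of our term $\tau\varepsilon$. From that work we also take the use of Metropolis steps within the construction of Besag and Clifford [24]. Our filter needs no likelihood and allows infinite-dimensional errors. We know of no earlier result that combines these features with a power guarantee after one pass, or with a matching lower bound.

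## 3 Preliminaries

The test sample $(\mathbf X,\mathbf Y,\mathbf Z)$ consists of $n$ i.i.d. triples in standard Borel spaces. We write $P_z$ for the law of $X$ given $Z=z$ and test $\mathcal H_0:X\perp\!\!\!\perp Y\mid Z$. The training sample is independent of the test sample, and we condition on it unless we say otherwise.

Given a statistic $\rho$ and copies $\mathbf X^{(1)},\dots,\mathbf X^{(B)}$, put $\mathbf X^{(0)}=\mathbf X$, $\rho_b=\rho(\mathbf X^{(b)},\mathbf Y,\mathbf Z)$ and
$$
\hat p=\frac{1+\#\{b\ge1:\rho_b>\rho_0\}}{B+1},\tag{1}
$$
with ties broken uniformly at random. This is never larger than the $p$-value of [1], so our upper bounds cover that version too. The *excess* Type I error is $\mathbb P(\hat p\le\alpha)-\alpha$. The *oracle* CRT draws its copies independently from $\bigotimes_iP_{Z_i}$.

Let $K$ be a measurable positive semidefinite kernel on pairs $w=(x,z)$. Let $\mathcal K$ be its reproducing kernel Hilbert space, assumed separable, and put $\varphi(w)=K(w,\cdot)$. Then $g(w)=\langle g,\varphi(w)\rangle$ for $g\in\mathcal K$.

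A **generator** is a family of Markov kernels $R_z$ and $\sigma$-finite measures $q_z$ such that $q_z(dx)R_z(x,dx')$ is symmetric. Every conditional sampler is a generator, with $R_z(x,\cdot)=q_z$ equal to its output law. For $g\in\mathcal K$, let
$$
q_z^g(dx)\propto e^{g(x,z)}q_z(dx)
$$
whenever this can be normalized. We call $g$ an **error function** of the generator if $P_z=q_z^g$ for almost every $z$. The test never needs to know $g$.

## 4 Methodology

BSCIT has three stages: generation, filtering and testing.

### 4.1 Score-based Generative Modeling

Let $s^*=\nabla_x\log p(x|z)$, and let $\hat s$ be an estimate of it, obtained for instance by sliced score matching. To any vector field $s$ we attach the energy
$$
f_s(x,z)=\int_0^1\langle s(tx,z),x\rangle\,dt .
$$
Then $p(x|z)\propto e^{f_{s^*}(x,z)}$. The *Langevin generator* runs $T$ Metropolis–Hastings steps with proposal $\mathcal N(x+h\hat s(x,z),2hI)$ and target $q_z(dx)=e^{f_{\hat s}(x,z)}dx$. It is a generator for all $h$ and $T$, even when $\hat s$ is not a gradient. If $f_{s^*}-f_{\hat s}$ lies in $\mathcal K$, it is an error function.

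### 4.2 Goodness-of-Fit Filtering

Fix $\mathbf z$ and $\tau>0$. A **sweep** from $\mathbf x$ is the following operation.

1. Draw proposals $\tilde x_i\sim R_{z_i}(x_i,\cdot)$ independently. Put $\Delta_i=\varphi(\tilde x_i,z_i)-\varphi(x_i,z_i)$ and $E=\operatorname{span}(\Delta_1,\dots,\Delta_n)$. Draw $\zeta\sim\mathcal N(0,I_E)$.
2. Visit the indices in a uniformly random order. At index $i$, compute
$$
\Lambda_i=\frac{\langle\zeta,\Delta_i\rangle}{\tau}-\frac{\|\Delta_i\|^2}{2\tau^2}.
$$
With probability $\min\{1,e^{\Lambda_i}\}$, swap $x_i$ with $\tilde x_i$ and replace $\zeta$ by $\zeta-\Delta_i/\tau$.
3. Output $\mathbf x$.

Every step conserves
$$
\sum_i\varphi(x_i,z_i)+\tau\zeta .\tag{2}
$$
Thus the change in $\zeta$ records the maximum mean discrepancy between input and output. This is the discrepancy that [1] uses as a diagnostic.

For the analysis only, we define the **$g$-shifted sweep**. It starts from $\zeta\sim\mathcal N(\tau g_E,I_E)$, where $g_E$ is the projection of $g$ on $E$, and is otherwise unchanged. The next proposition shows that an error in all $n$ coordinates can be absorbed by shifting this one Gaussian vector.

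**Proposition 1 (Exchangeability).** *Run the $g$-shifted sweep from $\mathbf x\sim\bigotimes_iq_{z_i}^g$. Then its input and output are exchangeable. For each fixed order, the state $(\mathbf x,\tilde{\mathbf x},\zeta)$ has the same law after every step.*

*Proof.* The move at index $i$ is an involution of the state, because the swap changes the sign of $\Delta_i$. It preserves $E$, Lebesgue measure on $E$, and the measure $\bigotimes_jq_{z_j}(dx_j)R_{z_j}(x_j,d\tilde x_j)$. With respect to these measures, the initial state has density proportional to
$$
(2\pi)^{-\dim E/2}\exp\Big(\sum_jg(x_j,z_j)-\tfrac12\|\zeta-\tau g_E\|^2\Big).
$$
The move changes the logarithm of this density by
$$
\langle g,\Delta_i\rangle+\frac{\langle\zeta-\tau g_E,\Delta_i\rangle}{\tau}-\frac{\|\Delta_i\|^2}{2\tau^2}=\Lambda_i .
$$
Each step is therefore a Metropolis step for the initial law, whatever $g$ is, and so it is reversible. The adjoint of a composition of such steps is the composition in the opposite order. The average over all orders is thus reversible as well. Discarding $\tilde{\mathbf x}$ and $\zeta$ gives the claim. ∎

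### 4.3 Conditional Independence Testing

Following [24], we produce all copies from a common intermediate sample.

**Algorithm 1 (BSCIT).**

1. Fit the generator on the training sample.
2. Run one sweep from $\mathbf X$ and call the output $\mathbf H$.
3. Run $B$ independent sweeps from $\mathbf H$ to obtain $\mathbf X^{(1)},\dots,\mathbf X^{(B)}$.
4. Reject $\mathcal H_0$ if the $p$-value (1) is at most $\alpha$.

**Cost.** The algorithm calls the generator $(B+1)n$ times, against $Bn$ times for the plain CRT. A sweep uses only the numbers $\langle\zeta,\Delta_i\rangle$. They start as a Gaussian vector with covariance matrix $(\langle\Delta_i,\Delta_j\rangle)_{ij}$, and each update subtracts one column of this matrix divided by $\tau$. A sweep therefore costs $O(n^2)$ kernel evaluations and $O(n^3)$ operations. With $k$ explicit features, it costs $O(nk)$ operations.

## 5 Theoretical Results

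We first study the generated samples, then validity, and finally power and optimality.

For score models, let $D=d_x+d_z$ and $r=\lceil(D+1)/2\rceil$. We use the weighted Laplace kernel
$$
K(w,w')=\psi(w)\psi(w')e^{-\|w-w'\|},\qquad\psi(w)=e^{\sqrt{1+\|w\|^2}}.\tag{3}
$$

**Assumption S (Smooth scores).** The pair $(X,Z)$ has a positive density on $\mathbb R^D$. Both $s^*$ and $\hat s$ belong to a fixed class $\mathcal S$ of $C^{r+1}$ functions whose derivatives of orders $0,\dots,r+1$ are bounded by a common polynomial in $\|w\|$.

The condition on $\mathcal S$ holds for the Swish network of [1] with weights in a compact set. It also allows nonparametric classes. Write
$$
\delta=\mathbb E\,d_{\rm TV}\big(R_Z(X,\cdot),P_Z\big)
$$
for the error of a single generated point.

**Lemma 2 (Consistency).** *Under Assumption S, take the Langevin generator and the kernel (3). Then $g=f_{s^*}-f_{\hat s}$ is an error function, and the following hold.*

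*(a) $\|g\|\le\varpi(\|\hat s-s^*\|_{L^2(P_{XZ})})$ for a nondecreasing function $\varpi$ with $\varpi(0+)=0$. This function depends only on $\mathcal S$ and $P_{XZ}$.*

*(b) For a Swish network with weights in a compact set, $\|g\|\le C\|\hat\theta-\theta^*\|$, where $\theta^*$ is any weight vector in that set representing $s^*$.*

*(c) Fix $h>0$. If $\|\hat s-s^*\|_{L^2}\to0$ in probability and $T\to\infty$ slowly enough, then $\delta\to0$ in probability.*

*Sketch of proof.* The kernel norm is a weighted Sobolev norm, in which the energies form a relatively compact set. See Appendix A.

**Lemma 3 (Changed points).** *Let any generator have an error function $g$ with $\tau\|g\|\le1$. In each copy, each proposal is refused with probability at most*
$$
2e\Big(\mathbb E\min\big\{1,\|\varphi(\tilde X,Z)-\varphi(X,Z)\|^2/\tau^2\big\}\Big)^{1/2},\qquad\tilde X\sim R_Z(X,\cdot).
$$
*If $K(w,w)\le1$ for all $w$, this is at most $11/\tau$.*

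*Sketch of proof.* Shifted sweeps are stationary, so it suffices to examine one step and change measure. See Appendix B.

**Theorem 4 (Type I error bound).** *Assume $\mathcal H_0$. Take any generator, kernel and statistic, and any $n$, $B$, $\tau>0$ and $\alpha\in(0,1)$. For every $g\in\mathcal K$ such that the laws $q^g_{Z_i}$ are defined,*
$$
\mathbb P(\hat p\le\alpha\mid\mathbf Y,\mathbf Z)\le\Phi\big(\Phi^{-1}(\alpha)+2\tau\|g\|\big)+d_{\rm TV}\Big(\bigotimes_{i=1}^nP_{Z_i},\bigotimes_{i=1}^nq^g_{Z_i}\Big).\tag{4}
$$
*In particular, if $g$ is an error function, then*
$$
\mathbb P(\hat p\le\alpha\mid\mathbf Y,\mathbf Z)\le\alpha+\sqrt{2/\pi}\,\tau\|g\|.\tag{5}
$$

*Sketch of proof.* Shift the sweep from $\mathbf X$ to $\mathbf H$, reverse it by Proposition 1, and remove the shift. The data then become one more copy. See Appendix C.

With the sampler of [1] and $g=0$, inequality (4) is the bound of [10], from which [1] deduces its theorem. That guarantee therefore survives filtering under its original assumptions. Any part of the error that lies in $\mathcal K$ can now be moved out of the $n$-fold distance. For smooth scores, all of it can.

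**Corollary 5 (Uniformity in the test sample size).** *Assume $\mathcal H_0$ and Assumption S, and use the Langevin generator with the kernel (3). Suppose that $\|\hat s-s^*\|_{L^2}\to0$ in probability as $N\to\infty$. Then, averaging over the training sample,*
$$
\sup_{n,B,\rho,h,T,\alpha}\big\{\mathbb P(\hat p\le\alpha)-\alpha\big\}\le\mathbb E\min\big\{1,\tau\varpi(\|\hat s-s^*\|_{L^2})\big\}\longrightarrow0 .
$$
*This holds for fixed $\tau$, and for $\tau\to\infty$ slowly enough. For a Swish network with weights in a compact set, the supremum is at most $C\tau\,\mathbb E\|\hat\theta-\theta^*\|$.*

*Proof.* Insert Lemma 2 into (5) and use bounded convergence. ∎

Consistency of sliced score matching is proved in [1, Appendix B]. Corollary 5 uses nothing else about the estimator.

We turn to power. Fix a null law $P_0$, and fix $B$ and $\alpha$. For $t\in L^2(P_0)$, put
$$
L_t(\mathbf x)=n^{-1/2}\sum_it(x_i,Y_i,Z_i),\qquad t^\circ=t-\mathbb E[t|X,Z]-\mathbb E[t|Y,Z]+\mathbb E[t|Z].
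$$
The local alternatives are $dP_n=(1+v/\sqrt n)\,dP_0$, with $v$ bounded and $v=v^\circ$. For independent standard normal variables $G_0,\dots,G_B$, let
$$
\operatorname{Pow}(\mu)=\mathbb P\big(1+\#\{b\ge1:G_b>G_0+\mu\}\le\alpha(B+1)\big).
$$

**Theorem 6 (Testing power).** *Let $\mathcal K\cap L^2(P_{XZ})$ be dense in $L^2(P_{XZ})$. Suppose that the generators have error functions $g$, that $\tau\to\infty$ with $\tau=o(\sqrt n)$, and that $\tau\|g\|\to0$ and $\delta\to0$ in probability. Let*
$$
\rho(\mathbf X,\mathbf Y,\mathbf Z)=c_n(\mathbf Y,\mathbf Z)+L_t(\mathbf X)+o_{P_0}(1),\qquad t^\circ\ne0 .
$$
*Then the powers of BSCIT and of the oracle CRT under $P_n$ converge, respectively, to*
$$
\operatorname{Pow}\Big(\frac{\mathbb E_0[tv]}{\|t^\circ\|_{L^2}}\Big)\qquad\text{and}\qquad\operatorname{Pow}\Big(\frac{\mathbb E_0[tv]}{\|t-\mathbb E[t|Y,Z]\|_{L^2}}\Big).
$$
*The first limit is at least the second whenever $\mathbb E_0[tv]\ge0$.*

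*Sketch of proof.* The copies agree with oracle copies at all but $o(n)$ points, and (2) cancels the part of $t$ that depends only on $(X,Z)$. See Appendix D.

For $t=v$ and $B\to\infty$, the limit is the Neyman–Pearson bound. By Lemma 2, the hypotheses hold in the setting of Corollary 5 when $T$ and $\tau$ grow slowly enough, however slowly $N$ grows. One can therefore train on $N=o(n)$ of the available observations and lose no local power.

Next we ask whether a better filter exists. Fix a conditional sampler $q$ and a kernel with $K(w,w)\le1$. Consider all null laws that have an error function of norm at most $\varepsilon$. A **$\kappa$-repair** receives the data and $B$ independent generated datasets, and returns $B$ copies. Under each of these laws, each copy must differ from its generated dataset in at most $\kappa n$ entries on average. The repair may depend on $q$, $K$ and $\varepsilon$, but not on the statistic or the level.

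**Theorem 7 (Optimality).** *Put $r_*=\min\{1,\varepsilon\sqrt n,\varepsilon/\kappa\}$. There are absolute constants $c,\kappa_0,n_0>0$ such that the following hold for $n\ge n_0$, $0<\kappa\le\kappa_0$, $\varepsilon>0$ and $B\ge1$.*

*(a) For all $q$ and $K$, some $\kappa$-repair has excess at most $11r_*$ for all these laws, all statistics and all levels.*

*(b) For some $q$ and $K$, every $\kappa$-repair has excess at least $cr_*$ for one of these laws, some statistic and some level.*

*Sketch of proof.* For (a), use the better of BSCIT and the plain CRT. For (b), spread the error over about $\max\{1,\kappa^2n\}$ cells of $Z$, slightly more than the repair can balance. See Appendix E.

Finally, some condition beyond those of [1] is needed, whatever sampler is used.

**Proposition 8 (Lipschitz parameters do not suffice).** *There is a model with $\Theta=[0,1]^3$ that satisfies Assumptions 1–10 of [1] and has the following property. Let $N=o(n)$ and fix $B$. Suppose that a sampler, using the test and training data, has excess tending to zero uniformly over parameters, statistics and levels. Then its copies reproduce the data: at $\theta=0$, $n^{-1}\|\mathbf X^{(b)}-\mathbf X\|^2\to0$ in probability.*

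*Sketch of proof.* The model contains more than $n$ orthogonal perturbations of size $n^{-1/2}$, and valid copies must preserve nearly all of their likelihood ratios. See Appendix F.

**Remark.** If a bound $\|g\|\le\varepsilon$ on an error function is known, rejecting when $\hat p\le\Phi(\Phi^{-1}(\alpha)-2\tau\varepsilon)$ gives Type I error at most $\alpha$ in finite samples.

## 6 Performance Evaluation

We report no experiments, but one example can be computed directly. Let $X\sim\mathcal N(\theta,1)$ be independent of $(Y,Z)$. Score matching returns the training mean $\hat\theta$. Take the exact sampler $\mathcal N(\hat\theta,1)$ and the statistic $\rho=-|\bar x-\theta|$.

**Without the filter.** Fix $N$ and let $n\to\infty$. Then $\rho_0\to0$, while $\rho_b\to-|\hat\theta-\theta|<0$ for $b\ge1$. The Type I error tends to one at every level $\alpha\ge1/(B+1)$.

**With the filter.** Take $K(w,w')=xx'$. The error function $g(x)=(\theta-\hat\theta)x$ has expected norm $\sqrt{2/(\pi N)}$. By (5), the Type I error is at most $\alpha+2\tau/(\pi\sqrt N)$ for every $n$ and every statistic.

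## 7 Conclusion and Future Work

One balancing pass per copy replaces the $n$-fold error of a generative CI test by a single kernel norm. For smooth score models, this makes the Type I error theorem of [1] uniform in the test sample size, at no cost in local power. The kernel norm is stronger than the $L^2$ norm, and the constants for the kernel (3) can be large in high dimension. Theorem 4 allows the kernel to be chosen from the training sample, and how best to choose it remains open.

# Appendix

Appendices A and B concern the generated samples, C validity, D power, and E and F the lower bounds.

## A Proof of Consistency (Lemma 2)

The Fourier transform of $e^{-\|w\|}$ is proportional to $(1+\|\omega\|^2)^{-(D+1)/2}$. Its Hilbert space is therefore the Sobolev space of order $(D+1)/2\le r$ [25, Theorem 10.12]. Multiplying the kernel by $\psi(w)\psi(w')$ multiplies the functions of the space by $\psi$. Every derivative of $1/\psi$ is $O(e^{-\|w\|})$, so Leibniz's rule gives
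$$
\|g\|^2\le C\sum_{|\beta|\le r}\int|\partial^\beta g(w)|^2e^{-2\|w\|}\,dw .\tag{6}
$$
The energies $f_s$, $s\in\mathcal S$, inherit common polynomial bounds on their derivatives. They therefore form a bounded subset of $\mathcal K$. Inequality (6) also shows that $C_c^\infty\subset\mathcal K$, which gives the density condition of Theorem 6.

**(a)** Define
$$
\varpi(u)=\sup\{\|f_s-f_{s^*}\|:s\in\mathcal S,\ \|s-s^*\|_{L^2}\le u\}.
$$
Let $s_j\in\mathcal S$ converge to $s^*$ in $L^2(P_{XZ})$. By Arzelà–Ascoli, every subsequence has a further subsequence that converges in $C^r$ on compact sets. Its limit is $s^*$, since the density is positive. Hence $s_j\to s^*$ and $f_{s_j}\to f_{s^*}$ in $C^r$ on compact sets. Dominated convergence in (6) gives $\|f_{s_j}-f_{s^*}\|\to0$. Thus $\varpi(0+)=0$.

**(b)** The Swish function grows linearly, and each of its derivatives is bounded. So $\nabla_\theta\partial_w^\beta f_{s_\theta}(w)$ is bounded by a polynomial in $\|w\|$, uniformly over the convex hull of the weight set. Apply the mean value theorem in (6).

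**(c)** Write $\delta(s,T)$ for the error of the generator built from $s$, and let $s_j\to s^*$ as in (a). From each $(x,z)$, the Gaussian proposals converge in total variation, and the acceptance probabilities converge pointwise. The one-step kernels therefore converge in total variation from each starting point. By induction and dominated convergence, so do the $T$-step kernels. Hence $\delta(\hat s,T)\to\delta(s^*,T)$ in probability for each fixed $T$.

The chain built from $s^*$ has invariant law $P_z$ and can reach every set of positive measure in one step. It is thus irreducible and aperiodic. Such a chain converges to its invariant law in total variation from almost every starting point [26, Theorem 1]. So $\delta(s^*,T)\to0$, and a diagonal argument finishes the proof. ∎

## B Proof of the Bound on Changed Points (Lemma 3)

First let both sweeps leading to a given copy be $g$-shifted. Proposition 1 gives $\mathbf H\sim\bigotimes_iP_{Z_i}$. It also shows that, just before index $i$ is visited in the second sweep, $(x_i,\tilde x_i,Z_i)$ has the law of $(X,\tilde X,Z)$. Given all the pairs, $\zeta\sim\mathcal N(\tau g_E,I_E)$ at that moment.

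Put $u=\|\Delta_i\|/\tau$. Conditionally on the pairs, $\Lambda_i$ is normal with variance $u^2$, and its mean is at most $u+u^2/2$ in absolute value. The refusal probability $a_i=(1-e^{\Lambda_i})_+$ is at most $\min\{1,|\Lambda_i|\}$. Treating $u\le1$ and $u>1$ separately gives
$$
\mathbb E_{\rm shifted}\,a_i^2\le4\,\mathbb E\min\{1,u^2\}.\tag{7}
$$

The likelihood ratio of an ordinary sweep to a shifted one has conditional second moment $e^{\tau^2\|g_E\|^2}\le e$. For two sweeps, the second moment is at most $e^2$. Cauchy–Schwarz and (7) give the first claim. If $K(w,w)\le1$, then $u\le2/\tau$, and $4e<11$ gives the second. ∎

## C Proof of the Type I Error Bound (Theorem 4)

Condition on $(\mathbf Y,\mathbf Z)$. Under $\mathcal H_0$, the vector $\mathbf X$ has law $\bigotimes_iP_{Z_i}$. Replacing this law by $Q=\bigotimes_iq^g_{Z_i}$ changes the rejection probability by at most the last term of (4). So assume $\mathbf X\sim Q$.

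Let $\Psi(a)=\Phi(\Phi^{-1}(a)+\tau\|g\|)$. This is the Gaussian tradeoff curve of [27], written as a power function. It is increasing and concave. Let $F$ be any $[0,1]$-valued function of the input and output of a sweep. Given the input and the proposals, the ordinary and shifted sweeps differ only by a Gaussian mean shift of length at most $\tau\|g\|$. The Neyman–Pearson lemma and Jensen's inequality give, for any input law,
$$
\mathbb E_{\rm ordinary}F\le\Psi(\mathbb E_{\rm shifted}F),\qquad\mathbb E_{\rm shifted}F\le\Psi(\mathbb E_{\rm ordinary}F).\tag{8}
$$

Now let $F(\mathbf x,\mathbf h)$ be the probability that $\hat p\le\alpha$ when the observed vector is $\mathbf x$ and the copies are independent ordinary sweeps from $\mathbf h$. Let $a_1,\dots,a_4$ be the values of $\mathbb EF(\mathbf X,\mathbf H)$ in the following four experiments.

1. $\mathbf X\sim Q$, and $\mathbf H$ is an ordinary sweep from $\mathbf X$.
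2. $\mathbf X\sim Q$, and $\mathbf H$ is a shifted sweep from $\mathbf X$.
3. $\mathbf H\sim Q$, and $\mathbf X$ is a shifted sweep from $\mathbf H$.
4. $\mathbf H\sim Q$, and $\mathbf X$ is an ordinary sweep from $\mathbf H$.

The first experiment is Algorithm 1. By (8), $a_1\le\Psi(a_2)$ and $a_3\le\Psi(a_4)$. By Proposition 1, $a_2=a_3$. In the fourth experiment, $\mathbf X$ and the $B$ copies are i.i.d. given $\mathbf H$, so $a_4\le\alpha$. Hence
$$
a_1\le\Psi(\Psi(\alpha))=\Phi\big(\Phi^{-1}(\alpha)+2\tau\|g\|\big).
$$
This proves (4). Inequality (5) follows from $\Phi'\le(2\pi)^{-1/2}$. ∎

## D Proof of Testing Power (Theorem 6)

By conditioning on the training sample and passing to subsequences, we may treat the generators as deterministic. Shifting all $B+1$ sweeps changes the experiment by at most $(B+1)\tau\|g\|\to0$ in total variation. This holds under both $P_0$ and $P_n$, so we work with shifted sweeps.

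Work first under $P_0$. The sweeps do not use $\mathbf Y$. By Proposition 1, each $(\mathbf X^{(b)},\mathbf Y,\mathbf Z)$ is therefore an i.i.d. sample from $P_0$, and the expansion of $\rho$ applies to it. Decompose
$$
t=t^\circ+u+\mathbb E[t|Y,Z],\qquad u=\mathbb E[t|X,Z]-\mathbb E[t|Z].
$$
The last summand contributes equally to the data and to every copy.

**Step 1: the term $u$ cancels.** Let $u'\in\mathcal K\cap L^2(P_{XZ})$. By (2), one sweep changes $L_{u'}$ by $\tau\langle u',\zeta_{\rm start}-\zeta_{\rm end}\rangle/\sqrt n$. By Proposition 1, $\langle u',\zeta-\tau g_E\rangle$ has second moment at most $\|u'\|^2$ at both ends of the sweep. Each copy is two sweeps away from the data, and both samples are i.i.d. with the same law. Therefore
$$
\|L_u(\mathbf X^{(b)})-L_u(\mathbf X)\|_{L^2}\le\frac{4\tau\|u'\|}{\sqrt n}+2\|u-u'\|_{L^2}.
$$
Let $n\to\infty$ and then $u'\to u$. The left side tends to zero.

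**Step 2: coupling with the oracle.** Given $(\mathbf H,\mathbf Z)$, couple each proposal of the $b$-th sweep maximally with a draw $X_i^{*b}\sim P_{Z_i}$, independently over $i$ and $b$. Given $\mathbf Z$, the vectors $\mathbf X^{*b}$ are independent of each other and of $(\mathbf X,\mathbf Y)$. They are thus oracle copies. By (7),
$$
\mathbb P(X_i^{(b)}\ne X_i^{*b})\le\delta+2\Big(\delta+\mathbb E\min\big\{1,\|\varphi(X_i^{*b},Z_i)-\varphi(H_i,Z_i)\|^2/\tau^2\big\}\Big)^{1/2}.
$$
The law of $(X_i^{*b},H_i,Z_i)$ depends on neither $n$ nor $i$. The bound therefore tends to zero by dominated convergence.

Given $\mathbf Z$ and all the $X$-vectors, the summands of $L_{t^\circ}(\mathbf X^{(b)})-L_{t^\circ}(\mathbf X^{*b})$ are independent and centered. The second moment of this difference is thus
$$
\frac1n\sum_i\mathbb E\big[t^\circ(X_i^{(b)},Y_i,Z_i)-t^\circ(X_i^{*b},Y_i,Z_i)\big]^2 .
$$
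Both triples have law $P_0$, and they differ with probability $o(1)$. Since $t^\circ\in L^2(P_0)$, the expression tends to zero. Together with Step 1, this gives
$$
\rho_b-\rho_0=L_{t^\circ}(\mathbf X^{*b})-L_{t^\circ}(\mathbf X)+o_P(1).\tag{9}
$$

**Step 3: local alternatives.** The likelihood ratio of the whole experiment under $P_n$ is $\prod_i(1+v(X_i,Y_i,Z_i)/\sqrt n)$. Its second moment is at most $e^{\mathbb E_0v^2}$, so (9) also holds under $P_n$. Its logarithm is $L_v(\mathbf X)-\mathbb E_0v^2/2+o_{P_0}(1)$.

Let $t'$ be either $t^\circ$ or $t-\mathbb E[t|Y,Z]$. Then $\mathbb E[t'|Y,Z]=0$ and $\mathbb E_0[t'v]=\mathbb E_0[tv]$. Under $P_0$, the variables $L_{t'}(\mathbf X),L_{t'}(\mathbf X^{*1}),\dots,L_{t'}(\mathbf X^{*B})$ are uncorrelated, and only the first is correlated with $L_v(\mathbf X)$. By the central limit theorem and Le Cam's third lemma, their joint limit under $P_n$ is
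$$
\mathcal N\big((\mathbb E_0[tv],0,\dots,0),\ \|t'\|_{L^2}^2I\big).
$$
The limit has no ties. By (9), the choice $t'=t^\circ$ gives the power of BSCIT. The other choice gives the power of the oracle. Finally,
$$
\|t-\mathbb E[t|Y,Z]\|_{L^2}^2=\|t^\circ\|_{L^2}^2+\|u\|_{L^2}^2,
$$
and $\operatorname{Pow}$ is nondecreasing. ∎

## E Proof of Optimality (Theorem 7)

**(a)** If $r_*>1/11$, the claim is trivial. If $r_*=\varepsilon/\kappa\le1/11$, use BSCIT with $\tau=11/\kappa$ and apply Lemma 3 and (5).

If $r_*=\varepsilon\sqrt n$, change nothing. Since $|g|\le\varepsilon$, Hoeffding's lemma gives $\mathrm{KL}(P_z\|q_z)\le\varepsilon^2/2$. By Pinsker's inequality, the two product laws are within $\varepsilon\sqrt n/2$ in total variation, and this distance bounds the excess.

**(b)** We begin with a fact about arbitrary samplers. Take $Y$ constant, and let $\mathbf X'$ be a copy with a uniformly random index. If the excess is at most $\eta$ for all statistics and levels, then
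$$
d_{\rm TV}\big((\mathbf X,\mathbf Z),(\mathbf X',\mathbf Z)\big)\le2\eta .\tag{10}
$$
To see this, let $\rho$ be the indicator of a set, and let $d$ be its mean on the data minus its mean on $\mathbf X'$. The rank $(B+1)\hat p$ has mean $1+B(1-d)/2$. Summing its tail probabilities shows that this mean is at least $1+B/2-B\eta$. Hence $d\le2\eta$.

**Construction.** As in tracing arguments [28], we correlate the sample with a random parameter. Let $A\ge1$ be a large constant and $c_1\le1$ a small one, both chosen below. Put
$$
k=\lceil A\max\{1,\kappa^2n\}\rceil,\qquad\mu=\min\{c_1,\varepsilon\sqrt{n/k}\}.
$$
We choose $\kappa_0$ and $n_0$ so that $k\le n$. Note that $\mu$ is at least a constant multiple of $r_*$.

Let $Z$ be uniform on $\{1,\dots,k\}$, let $q_z$ be uniform on $\{\pm1\}$, and let $K(w,w')=xx'\mathbf 1\{z=z'\}$. For $\omega\in\{\pm1\}^k$, the error function $g_\omega(x,z)=\mu\omega_zx/\sqrt n$ has norm $\mu\sqrt{k/n}\le\varepsilon$. Draw $\omega$ uniformly, and put
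$$
V_j(\mathbf x)=\sqrt{k/n}\sum_{i:Z_i=j}x_i .
$$
Given the data, the generated datasets and the copies, the signs $\omega_j$ are independent with means
$$
m_j=\tanh\big(\mu V_j(\mathbf X)/\sqrt k\big).
$$

Given $\omega$, the variable $\sqrt{n/k}\,V_j(\mathbf X)$ is a sum of $n$ i.i.d. variables in $\{0,\pm1\}$. Each has second moment $1/k$ and mean at most $\mu/(k\sqrt n)$ in absolute value. Since $k\le n$, it follows that $1\le\mathbb EV_j(\mathbf X)^2\le2$ and that $\mathbb EV_j(\mathbf X)^4$ is bounded by an absolute constant. With the Paley–Zygmund inequality, we get
$$
\mathbb E\|m\|^2\le2\mu^2,\qquad\mathbb P\big(|V_j(\mathbf X)|\ge\tfrac12\big)\ge c_2\tag{11}
$$
for an absolute constant $c_2>0$.

Let $t_j(\mathbf x)$ be $k^{-1/2}$ times the truncation of $V_j(\mathbf x)$ to $[-1,1]$. Define $F_\omega(\mathbf x)=\sin\sum_j\omega_jt_j(\mathbf x)$. Its conditional mean over $\omega$ is
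$$
\operatorname{Im}\prod_j(\cos t_j+\mathrm i\,m_j\sin t_j)=\varrho\sin\vartheta(\mathbf x),\qquad\vartheta(\mathbf x)=\sum_j\arctan\big(m_j\tan t_j(\mathbf x)\big).
$$
The modulus $\varrho$ satisfies $1\ge\varrho\ge\prod_j\cos t_j\ge1-\|t\|^2/2\ge1/2$.

**The data.** For $\mathbf x=\mathbf X$, the numbers $m_j$ and $t_j$ have the same sign. Hence
$$
0\le\tfrac12\sum_jm_jt_j\le\vartheta(\mathbf X)\le2\|m\|.
$$
By (11), $\mathbb E\sum_jm_jt_j\ge c_2\mu/8$. Using $\varrho\sin\vartheta\ge\vartheta/2-\vartheta^2/2$ and taking $c_1=c_2/256$, we obtain
$$
\mathbb EF_\omega(\mathbf X)\ge c_2\mu/32-4\mu^2\ge c_2\mu/64 .
$$

**The copy.** Let $\tilde{\mathbf X}$ be the generated dataset from which $\mathbf X'$ was made. Given the data, the summands of $\vartheta(\tilde{\mathbf X})$ are independent, symmetric and bounded by $2|m_j|/\sqrt k$. So $\mathbb E|\vartheta(\tilde{\mathbf X})|\le3\mu/\sqrt k$.

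The $j$-th summand of $\vartheta$ is $4|m_j|$-Lipschitz in $t_j$. With $d_H$ the Hamming distance,
$$
\mathbb E\|t(\mathbf X')-t(\tilde{\mathbf X})\|^2\le\frac2k\sum_j\mathbb E|V_j(\mathbf X')-V_j(\tilde{\mathbf X})|\le\frac{4\,\mathbb Ed_H(\mathbf X',\tilde{\mathbf X})}{\sqrt{nk}}\le\frac4{\sqrt A}.
$$
By Cauchy–Schwarz and (11),
$$
|\mathbb EF_\omega(\mathbf X')|\le\mathbb E|\vartheta(\mathbf X')|\le15\mu A^{-1/4}.
$$

Choose $A$ so that the last bound is at most $c_2\mu/128$. Then, for some $\omega$, the means of $F_\omega$ on the data and on the copy differ by at least $c_2\mu/128$. Since $|F_\omega|\le1$, inequality (10) forces $\eta\ge c_2\mu/512$. ∎

## F Proof that Lipschitz Parameters Do Not Suffice (Proposition 8)

**The model.** For each $l\ge1$, the shell $\{\theta\in\Theta:1/(l+1)<\|\theta\|<1/l\}$ contains $2^l$ disjoint balls of radius $a_l=c\,l^{-2}2^{-l/3}$. Number all these balls by $j$. On ball $j$, place a 1-Lipschitz function $b_j$ that vanishes outside the ball and takes every value in $[-a_l/2,a_l/2]$.

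Let $Z\sim\mathcal N(0,I_4)$. Let $\omega_1(Z),\omega_2(Z),\dots$ be the binary digits, coded as signs, of $\Phi$ applied to the fourth coordinate. They are i.i.d. and independent of the vector $Z'$ of the first three coordinates. Define
$$
X\mid Z\sim\mathcal N\Big(e^{-1/\|\theta\|^2}\langle\theta,Z'\rangle+\sum_jb_j(\theta)\omega_j(Z),\ 1\Big),
$$
with mean zero at $\theta=0$.

The map $\theta\mapsto e^{-1/\|\theta\|^2}\theta$ is injective, so the model is identifiable. Both the mean and its Lipschitz constant in $\theta$ are $O(1+\|Z\|)$, which gives Assumption 7 of [1]. The other assumptions on the model hold because $\Theta$ is compact and the conditional laws are Gaussian with unit variance. Those on the projections hold for Gaussian projections.

**Valid copies preserve the likelihood ratios.** Let $C_0$ be a large constant, and choose $l$ with $k=2^l\in[C_0n,2C_0n)$. For large $n$ we have $a_l/2\ge n^{-1/2}$. Each ball $j$ in shell $l$ thus contains parameters with $b_j(\theta)=\pm n^{-1/2}$.

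At these parameters the linear term has a coefficient of norm at most $e^{-l^2}=o(n^{-1/2})$. Also $N=o(n)$. Up to $o(1)$ in total variation, uniformly in $j$, the training sample therefore has its law under $\theta=0$, and the test sample follows $X|Z\sim\mathcal N(\pm\omega_j(Z)/\sqrt n,1)$. The likelihood ratio of this experiment against $\theta=0$ is
$$
e^{\pm y_j(\mathbf X)-1/2},\qquad y_j(\mathbf x)=n^{-1/2}\sum_i\omega_j(Z_i)x_i .
$$

Take $j$ uniform in the shell, and put $y=y_j(\mathbf X)$ and $y'=y_j(\mathbf X')$, with $\mathbf X'$ as in (10). Apply (10) to $\tanh y_j$ under both signs and subtract. Apply it also to $\operatorname{sech}y_j$ under $\theta=0$. This gives
$$
\mathbb E_0[\sinh y\,(\tanh y-\tanh y')]\to0,\qquad\mathbb E_0[\operatorname{sech}y-\operatorname{sech}y']\to0 .
$$
The sum of the two integrands equals
$$
\int_{y'}^y(\sinh y-\sinh u)\operatorname{sech}^2u\,du .
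$$
This is nonnegative, and it is bounded away from zero when $|y|$ is bounded and $|y-y'|$ is bounded below. Since $y\sim\mathcal N(0,1)$, we conclude that $y-y'\to0$ in probability.

**The likelihood ratios determine the sample.** We use the small-ball argument of [29]. The $k$ vectors $\boldsymbol\omega_j=(\omega_j(Z_i))_{i\le n}$ are i.i.d. and uniform on $\{\pm1\}^n$. For each unit vector $v$, the Paley–Zygmund inequality gives $\mathbb P(|\langle\boldsymbol\omega_j,v\rangle|\ge1/2)\ge3/16$.

These events are unions of two half-spaces, so they form a class of VC dimension $O(n)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{n/k})$ [30, Theorem 8.3.23]. By the bounded differences inequality, the deviation concentrates around its mean. Take $C_0$ large. Then, with probability tending to one, every unit vector $v$ satisfies $|\langle\boldsymbol\omega_j,v\rangle|\ge1/2$ for at least $k/8$ indices $j$.

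On this event, given the data and the copy,
$$
|y-y'|\ge\frac{\|\mathbf X-\mathbf X'\|}{2\sqrt n}
$$
with probability at least $1/8$ over $j$. Hence $\|\mathbf X-\mathbf X'\|/\sqrt n\to0$ in probability. Since $B$ is fixed, the same holds for every copy. ∎
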